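\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\cN}{\mathcal N}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Small balls around the Hermite zeros]{Small ball probabilities and exact tails for $\beta$-Hermite ensembles around the zeros of Hermite polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the ordered eigenvalues $X\in\mathbb R^N$ of a $\beta$-Hermite ensemble and the vector $a$ of the suitably scaled zeros of $H_N$. For every fixed $\beta>0$ and $N\to\infty$ we prove that
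$\ln P(\|X-a\|_2\le t)\sim -c_\beta Ne^{-t^2}$ with an explicit $c_\beta>0$, provided that $t^2-\ln N\to-\infty$ and $t^2\ge A\ln\ln N$, where $A$ is an absolute constant. For $t^2-\ln N\to+\infty$ we find the exact asymptotics of $P(\|X-a\|_2>t)$, including the constant. This shows how far an estimate of Voit (2025) for large $\beta$ can be carried over to fixed $\beta$ and large $N$.
\end{abstract}

\maketitle

\section{Introduction}

For $N\ge2$ and $\beta=2k>0$, the Hermite ensemble $X_{k,N}$ is the random vector in the chamber $\{x\in\mathbb R^N: x_1\ge\ldots\ge x_N\}$ with density proportional to
\begin{equation}\label{density}
e^{-\|x\|_2^2/2}\prod_{i<j}(x_i-x_j)^{2k}.
\end{equation}
This density is maximal at $a:=\sqrt{2k}\,{\bf z}_N$, where ${\bf z}_N$ lists the zeros of the Hermite polynomial $H_N$ (for the weight $e^{-x^2}$) in decreasing order. For fixed $N$ and $k\to\infty$, the difference $X_{k,N}-a$ tends in law to a centered Gaussian vector $G_N$ whose covariance matrix has the eigenvalues $1,1/2,\ldots,1/N$; see \cite{DE, V1, AV}. Voit \cite[Proposition 2.5]{V2} made this freezing limit quantitative. For $k\ge1$ and $1+\ln N\le t^2\le k/(2N)$ his estimate reads
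\begin{equation}\label{voit}
P(\|X_{k,N}-a\|_2>t)\le r+e^{-r}\,\frac{\sqrt{eN}}2\,(t^2+1)e^{-t^2/2},\qquad
r:=\frac{8t^4N^3}{3k}-\frac{N-1}{26k}.
\end{equation}
He also conjectured that the dependence on $N$ in its consequences can be reduced.

In this paper we fix $k>0$ and let $N\to\infty$. This regime lies outside the range of \eqref{voit}, but it limits every improvement of \eqref{voit} that is to hold for all $N$. We obtain two results; see Theorem \ref{main} and Corollary \ref{cor}.

\smallskip
(1) {\bf Small balls:} The condition $t^2\ge1+\ln N$ can be relaxed by at most a bounded amount. If $t^2-\ln N\to-\infty$ and $t^2\ge A\ln\ln N$, then the ball of radius $t$ around $a$ has probability $\exp(-(c_\beta+o(1))Ne^{-t^2})$. The constant $c_\beta$ is explicit, and it is always strictly smaller than the constant $1/2$ which belongs to $G_N$.

\smallskip
(2) {\bf Tails:} If $t^2-\ln N\to\infty$, then the ratio of the tails of $\|X_{k,N}-a\|_2$ and $\|G_N\|_2$ at $t$ has an explicit limit. This limit is larger than $1$ for $\beta=1,2$ and smaller than $1$ for $\beta=4$.
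\smallskip

Both results come from one formula for the mean of $\|X_{k,N}-a\|_2^2$ under exponential tilts, whose strength may be almost of order $N$. The tilted measures tie each particle to its own zero and are no longer $\beta$-ensembles. We treat them by combining several known tools: the loop equations of Johansson \cite{J}, solved along characteristics as in \cite{HL}, the coupling of two diffusions from \cite{BEYY}, and convexity on blocks of particles as in \cite{BEY}. For the untilted ensemble we use the optimal local law of Bourgade, Mody and Pain \cite{BMP}.

\section{Sharp estimates in the Hermite case}

We first fix the notation and collect known results. From now on $k>0$ is fixed, $N$ is large, and constants may depend on $k$. Put $X:=X_{k,N}$ and
$$n:=kN,\quad x:=X/\sqrt n,\quad \alpha:=a/\sqrt n,\quad y:=x-\alpha,\quad D:=\|X-a\|_2^2=n\|y\|_2^2.$$
Let $\rho(u):=\sqrt{4-u^2}/(2\pi)$ be the semicircle density and $F$ its distribution function. For $\Im\zeta>0$ let
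$$g(\zeta):=\frac1N\sum_i\frac1{\zeta-x_i},\qquad g_0(\zeta):=\frac1N\sum_i\frac1{\zeta-\alpha_i},\qquad m(\zeta):=\int\frac{\rho(u)\,du}{\zeta-u}.$$
Then $m^2-\zeta m+1=0$. If $\zeta=2\cosh v$ with $\operatorname{Re}v>0$ and $0<\Im v<\pi$, then
\begin{equation}\label{cheb}
m(\zeta)=e^{-v},\qquad m'(\zeta)=\frac{-1}{e^{2v}-1},\qquad
\frac1{\zeta-2\cos\theta}=\sum_{l\ge1}e^{-lv}\,\frac{\sin l\theta}{\sin\theta}.
\end{equation}
Define $\cN(u):=\frac N2+\frac N{2\pi}\int_0^u\sqrt{4+2/N-r^2}\,dr$ for $|u|\le2$, and $\cN:=NF$ elsewhere. Note that $|\cN-NF|\le1/4$. The following facts about the zeros are classical.

\begin{lemma}\label{zeros}
We have $|\alpha_i|<2$, $\;N(\zeta g_0-1-g_0^2)=g_0'$, and
$$\cN(\alpha_i)=N-i+\tfrac12+O\bigl(\min\{\ln N,\;N^{-1}\rho(\alpha_i)^{-3}\}\bigr).$$
\end{lemma}

\begin{proof}
The zeros $z_i$ are the eigenvalues of the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{j/2}$, $j<N$. So $|z_i|<\sqrt{2N}$. The second claim is Stieltjes' relation $z_i=\sum_{j\ne i}(z_i-z_j)^{-1}$; see \cite[Section 6.7]{S}.

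The function $\varphi(r)=e^{-r^2/2}H_N(r)$ solves $\varphi''+q^2\varphi=0$ with $q=\sqrt{2N+1-r^2}$. Its Pr\"ufer angle, given by $\tan\vartheta=q\varphi/\varphi'$ and $\vartheta(0)=(N+1)\pi/2$, satisfies $\vartheta'=q+\frac{q'}{2q}\sin2\vartheta$ and $\vartheta(z_i)=(N+1-i)\pi$. The integral $\int_0^{z_i}\frac{q'}{2q}\sin2\vartheta$ is $O(\ln N)$, since $q(z_i)\ge1$. If we insert $1=(\vartheta'-\frac{q'}{2q}\sin2\vartheta)/q$ and integrate by parts, we see that it is also $O(|z_i|/q(z_i)^3)$.
\end{proof}

\begin{theorem}\label{known}
\begin{enumerate}
\item[(a)] There is $\tilde\eta>0$ such that $\|(g-m)(u+\ii\eta)\|_{L^q}\le C_q/(N\eta)$ for $q\ge1$, $|u|\le2$ and $0<\eta\le\tilde\eta$.
\item[(b)] For each $p>0$ and large $N$, with probability at least $1-N^{-p}$,
$$|y_i|\le(\ln N)^3N^{-2/3}\min(i,N+1-i)^{-1/3}\quad\text{for all } i.$$
\item[(c)] For $|u|<2$, the points $N\rho(u)(x_i-u)$ converge in law to the $\mathrm{Sine}_\beta$ process of intensity one. So do the angles of the circular $\beta$-ensemble, multiplied by $N/(2\pi)$.
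\end{enumerate}
\end{theorem}

\begin{proof}
For (a) see Theorem 1.1 and Remark 1.3 of \cite{BMP}. Corollaries 1.5 and 1.6 there give (b) with the quantiles of $\rho$ in place of the $\alpha_i$ and with $C_p(\ln N)^{8/3}$ in place of $(\ln N)^3$. Lemma \ref{zeros} then gives (b). For (c) see \cite{VV, KS, Na}.
\end{proof}

Let $\psi'(s)=\sum_{l\ge0}(s+l)^{-2}$ be the trigamma function, $\gamma$ Euler's constant, and
\begin{equation}\label{sigma}
\sigma_k:=\sum_{j=1}^\infty\Bigl(k\,\psi'(1+jk)-\frac1j\Bigr).
\end{equation}
Every term of this series is negative. The constant $\sigma_k$ enters through the variance $\Sigma(r)$ of the number of $\mathrm{Sine}_\beta$ points in an interval of length $|r|$. The constant term in such number variances was predicted in \cite{SLMS} and proved for fixed arcs of the circular ensemble in \cite{CMNN}; see also \cite{Ni}. We need only an averaged form, for which we include a short proof. Let $p_T(r):=T/(\pi(r^2+T^2))$ be the Poisson kernel.

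\begin{lemma}\label{sine}
The function $\Upsilon(T):=\frac12\int p_{2T}(r)\Sigma(r)\,dr$ is nondecreasing, and for $T\ge1$,
$$2\pi^2k\,\Upsilon(T)=\ln(4\pi T)+\kappa+O(1/T),\qquad \kappa:=\gamma+\sigma_k+k\pi^2/6.$$
\end{lemma}

\begin{proof}
Let $\phi_1,\ldots,\phi_N$ have density proportional to $\prod_{i<j}|e^{\ii\phi_i}-e^{\ii\phi_j}|^{2k}$, and put $d_l:=l^{-2}\E|\sum_je^{\ii l\phi_j}|^2$. For $Z:=\sum_j\log(1-e^{\ii\phi_j})$ and small $b,c$, the Morris integral gives
$$\E e^{bZ+c\bar Z}=\prod_{j=0}^{N-1}\frac{\Gamma(1+jk)\Gamma(1+jk+b+c)}{\Gamma(1+jk+b)\Gamma(1+jk+c)};$$
see e.g.\ \cite[(2.1)]{CMNN}. By rotation invariance,
$$k\sum_{l\ge1}d_l=k\,\E|Z|^2=k\sum_{j=0}^{N-1}\psi'(1+jk)=\ln N+\kappa+o(1).$$
Moreover, $kd_l=1/l+O(1/N)$ for $l\le N/2$ by \cite[Theorem 1]{JM}. Hence $\sum_{l>N/2}d_l=O(1)$. The number of periodically extended angles in an interval of length $2\pi|r|/N$ therefore has variance
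$$\Sigma_N(r)=\pi^{-2}\sum_ld_l\bigl(1-\cos(2\pi lr/N)\bigr)\le C\ln(2+|r|),$$
and
$$\pi^2k\int p_{2T}\Sigma_N=k\sum_ld_l(1-e^{-4\pi lT/N})=\ln(4\pi T)+\kappa+O(1/T)+o(1).$$

It remains to show $\Sigma_N(r)\to\Sigma(r)$. By Theorem \ref{known}(c) it suffices to bound the fourth moments of the counts. Put $c_j:=\cot\frac{\phi_j-\ii/N}2$ and $S:=\frac1N\sum_jc_j$. Then $|c_j|\le CN$ and $|1+c_j^2|\le2N\Im c_j$, and the number of angles with $|\phi_j|\le R/N$ is at most $C_R|S|$. Integration by parts along the vector field $(c_j)_j$ gives
$$\E\Bigl[\Bigl(\frac{kN^2}2(1+S^2)+\frac{1-k}2\sum_j(1+c_j^2)\Bigr)\bar S^2\Bigr]=-\frac1N\E\Bigl[\bar S\sum_jc_j(1+\bar c_j^2)\Bigr].$$
Thus $\E|S|^4\le C(1+\E|S|^3)$, and $\E|S|^4$ is bounded.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
There is an absolute constant $A$ such that the following holds for every fixed $k>0$, for $N\to\infty$, and for $t=t_N>0$.
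\begin{enumerate}
\item[(1)] If $t^2-\ln N\to-\infty$ and $t^2\ge A\ln\ln N$, then
$$\ln P\bigl(\|X_{k,N}-\sqrt{2k}\,{\bf z}_N\|_2\le t\bigr)\sim-\tfrac12\,e^{\sigma_k}\,Ne^{-t^2}.$$
\item[(2)] If $t^2-\ln N\to+\infty$, then, with $\Lambda_k:=2^{1/(2k)}e^{\sigma_k/2}$,
$$P\bigl(\|X_{k,N}-\sqrt{2k}\,{\bf z}_N\|_2>t\bigr)\sim\Lambda_k\sqrt{\frac{2N}{\pi(t^2-\ln N)}}\;e^{-t^2/2}.$$
\end{enumerate}
\end{theorem}

No upper bound on $t$ is needed in (2). For the freezing limit $G_N$, the proof below gives the same statements with $e^{\sigma_k}$ and $\Lambda_k$ replaced by $1$. In the classical cases, summing \eqref{sigma} gives the following values.
$$\begin{array}{c|c|c|c}
\beta&\sigma_k&e^{\sigma_k}\approx&\Lambda_k\approx\\ \hline
1&1-5\pi^2/24&0.348&1.179\\
2&1-\pi^2/6&0.525&1.024\\
4&1+\ln2-5\pi^2/24&0.696&0.992
\end{array}$$
Part (1) with $t^2=c^2\ln N$, and part (2) together with monotonicity in $t$, lead to

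\begin{corollary}\label{cor}
Fix $k>0$. For $0<c<1$ and $N\to\infty$,
\begin{equation}\label{cor1}
P\Bigl(\Bigl\|\frac{X_{k,N}}{\sqrt{2k}}-{\bf z}_N\Bigr\|_2\le c\sqrt{\frac{\ln N}{2k}}\Bigr)=\exp\Bigl(-\bigl(\tfrac12e^{\sigma_k}+o(1)\bigr)N^{1-c^2}\Bigr).
\end{equation}
Moreover, for $N\ge N_0(k)$ and all $t\ge\sqrt{\ln N}$, the probability $P(\|X_{k,N}-a\|_2>t)$ lies between two positive multiples, depending only on $k$, of
$\sqrt{N/(1+t^2-\ln N)}\,e^{-t^2/2}$.
\end{corollary}

Thus, for fixed $k$ and large $N$, the estimate \eqref{voit} holds with $r=0$ for all $t^2\ge1+\ln N$. Its factor $\sqrt N$ is optimal, and the best replacement for its factor $t^2+1$ has order $(1+t^2-\ln N)^{-1/2}$.

We compare this with other work. Dette and Imhof \cite{DI} bound the upper tail of $\|X-a\|_\infty$. Dallaporta \cite{Da} bounds the mean squared distance of the GUE from the semicircle quantiles by $O(\ln N)$ in our scaling. Borda \cite{Bo} found the mean and the limit law of the quadratic Wasserstein distance for the compact classical groups. We know of no earlier small ball asymptotics for these distances, even for $\beta=2$. Gaussian concentration, which follows from the convexity in \eqref{density}, bounds the left side of \eqref{cor1} only by a negative power of $N$. We expect that (1) remains true if $t^2\ge A\ln\ln N$ is weakened to $t\to\infty$, but we do not prove this.

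We turn to the proofs. For $\lambda>-1$ let $P_\lambda$ be the probability measure with density proportional to $e^{-\lambda D/2}$ with respect to $P=P_0$. Sections 3 and 4 are devoted to the following formula.

\begin{proposition}\label{key}
There is an absolute constant $A_0$ such that for fixed $k>0$ and $N\to\infty$, uniformly in $-1<\lambda\le N(\ln N)^{-A_0}$,
$$\E_\lambda D=\sum_{l=1}^N\frac1{l+\lambda}+\sigma_k+\frac1k\sum_{j=1}^\infty\frac1{(2j+\lambda)^2}+o(1).$$
\end{proposition}

We shall use that $D=\xi^2+W$, where $\xi:=N^{-1/2}\sum_iX_i$ and $W$ is the squared norm of the projection of $X-a$ onto $(1,\ldots,1)^\perp$. By \eqref{density}, $\xi$ and $W$ are independent under $P_\lambda$, and $\xi$ is $N(0,1/(1+\lambda))$-distributed.

\begin{proof}[Proof of Theorem \ref{main}]
(1) Put $A:=A_0+1$ and $\lambda_*:=Ne^{\sigma_k-t^2}\to\infty$. For fixed $u>0$, Proposition \ref{key} applies to $0\le\lambda\le u\lambda_*$ and gives
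$\E_\lambda D-t^2=\ln\frac{\lambda_*}{1+\lambda}+O(\frac1{1+\lambda})+o(1)$. Integration in $\lambda$ yields
$$\lambda_*^{-1}\ln\E e^{-u\lambda_*(D-t^2)/2}\longrightarrow\ell(u):=\tfrac12(u\ln u-u).$$
Markov's inequality with $u=1$ gives $\ln P(D\le t^2)\le-(\frac12+o(1))\lambda_*$.

Now let $u>1$. Since $\ell$ is differentiable, the exponential Markov inequality shows that $D-t^2\to-2\ell'(u)=-\ln u$ in $P_{u\lambda_*}$-probability. Undoing the tilt on the event $-2\ln u\le D-t^2\le0$, we get
$$\ln P(D\le t^2)\ge\lambda_*\bigl(\ell(u)-u\ln u+o(1)\bigr).$$
Letting $u\downarrow1$ proves (1).

(2) Put $V:=W-\ln N$. Proposition \ref{key} and monotone convergence give
$$2\ln\E e^{W/2}=\int_{-1}^0\E_\lambda W\,d\lambda=\ln N+\sigma_k+\frac1k\sum_{j\ge1}\Bigl(\frac1{2j-1}-\frac1{2j}\Bigr)+o(1).$$
Hence $\E e^{V/2}\to\Lambda_k$. Let $P^*$ have density $e^{V/2}/\E e^{V/2}$. Then $\E^*V=\lim_{\lambda\downarrow-1}\E_\lambda V=O(1)$. As $|v|e^{v/2}$ is bounded for $v\le0$, also $\E^*|V|=O(1)$. With $\Psi(s):=P(\xi^2>s)$ and $s:=t^2-\ln N$,
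$$P(D>t^2)=\E\Psi(s-V)=\Psi(s)\cdot\E e^{V/2}\cdot\E^*\Bigl[e^{-V/2}\frac{\Psi(s-V)}{\Psi(s)}\Bigr].$$
Since $\Psi(s)\sim\sqrt{2/(\pi s)}\,e^{-s/2}$, the last integrand tends to $1$ uniformly for bounded $V$, and it is at most $C\sqrt{1+|V|}$. So its expectation tends to $1$.
\end{proof}

\section{Estimates for the tilted ensembles}

We use the scales
$$K:=(\ln N)^{A_1},\qquad M:=K^{A_2},\qquad\eta_0:=M/N,$$
and assume in this section that
\begin{equation}\label{range}
-1+(\ln N)^{-2}\le\lambda\le N/M^3.
\end{equation}
For a random variable $U$ and a number $B>0$, we write $U\lesssim B$ if $\|U\|_{L^q(P_\lambda)}\le C_q(\ln N)^cB$ for every $q\ge1$ and large $N$. We write $U\preceq B$, or $U=O_*(B)$, if $U\lesssim K^cB$. The exponents $c$ are absolute and do not depend on $A_1,A_2$, and all bounds are uniform in $\lambda$. We choose $A_1$ and $A_2$ so large that all terms below which are $\lesssim K^{-1/2}$ are $O((\ln N)^{-2})$, and all terms which are $\preceq M^{-1/3}$ are $\lesssim K^{-1}$.

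Under $P_\lambda$, the negative logarithm of the density of $X$ has the Hessian
\begin{equation}\label{hess}
\langle w,\mathcal Hw\rangle=(1+\lambda)\|w\|_2^2+2k\sum_{i<j}\frac{(w_i-w_j)^2}{(X_i-X_j)^2}.
\end{equation}
We need three standard facts. The first is the Brascamp--Lieb inequality $\Var_\lambda f\le\E_\lambda\langle\nabla f,\mathcal H^{-1}\nabla f\rangle$; see \cite{BL}. The second is Borell's lemma \cite{Br} for log-concave laws: for every seminorm, $P_\lambda(\|y\|>r\,\E_\lambda\|y\|)\le Ce^{-r/C}$ with an absolute $C$. In particular, all moments of $\|y\|$ are comparable. The third is the loop equation
\begin{equation}\label{loop}
\E_\lambda[\Xi(\zeta)f(x)]=\frac1n\E_\lambda\sum_i\frac{\partial_if(x)}{\zeta-x_i}
\end{equation}
for smooth $f$ such that $f$ and $\nabla f$ grow at most polynomially, where
$$\Xi(\zeta):=N(\zeta g-1-g^2)+\Bigl(\frac1k-1\Bigr)g'+\lambda\sum_i\frac{y_i}{\zeta-x_i}.$$
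It is integration by parts along the vector field $((\zeta-x_i)^{-1})_i$.

Our first step transfers rigidity from $P_0$ to $P_\lambda$ in an averaged form. A direct change of measure would be far too costly for large $\lambda$.

\begin{lemma}\label{apriori}
The numbers $\tau_i:=N(\E_\lambda y_i^2)^{1/2}$ satisfy $\sum_i\tau_i^3\lesssim N$. Consequently, for every set $S$ of indices,
\begin{equation}\label{sets}
n\sum_{i\in S}\E_\lambda y_i^2\lesssim(|S|/N)^{1/3}.
\end{equation}
\end{lemma}

\begin{proof}
Theorem \ref{known}(b) gives $\E_0\|y\|_3^3\lesssim N^{-2}$. The exceptional event is negligible because $\|X\|_2^2$ is $\chi^2$-distributed with $N+kN(N-1)$ degrees of freedom. By H\"older's inequality it is therefore enough to prove
\begin{equation}\label{couple}
(\E_\lambda\|y\|_3^3)^{1/3}\le\Bigl(1+\frac{|\lambda|}{1+\lambda}\Bigr)(\E_0\|y\|_3^3)^{1/3}.
\end{equation}

Replace the pair potential $-\ln r$, for $r<\delta$, by its tangent at $\delta$. The resulting measures on $\mathbb R^N$ converge with all moments to the laws of $X$ under $P_0$ and $P_\lambda$ as $\delta\downarrow0$. Their Langevin diffusions $X^0_s,X^\lambda_s$ have Lipschitz drifts. Start each in its invariant law and drive both by the same Brownian motion. Then $Z:=X^\lambda-X^0$ solves
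$$\dot Z_i=-(1+\lambda)Z_i-\sum_{j\ne i}c_{ij}(s)(Z_i-Z_j)-\lambda(X^0_i-a_i),$$
where $c_{ij}=c_{ji}\ge0$ by the convexity of the pair potential. Since $\sum_{i,j}c_{ij}Z_i|Z_i|(Z_i-Z_j)\ge0$, we obtain
$$\|Z_s\|_3\le e^{-(1+\lambda)s}\|Z_0\|_3+|\lambda|\int_0^se^{-(1+\lambda)(s-r)}\|X^0_r-a\|_3\,dr.$$
Take $L^3$-norms, and let $s\to\infty$ and then $\delta\downarrow0$. This gives \eqref{couple}.
\end{proof}

Partition $[-2,2]$ into intervals $I$ of equal length $L\in[M^2/N,2M^2/N]$, with midpoints $u_I=2\cos\theta_I$, and put $B_I:=\{i:\alpha_i\in I\}$. Call $I$ a \emph{bulk interval} if its distance from $\pm2$ is at least $K^{-2}$. For such $I$, Lemma \ref{zeros} gives
\begin{equation}\label{size}
\pi|B_I|=NL\sin\theta_I\,(1+O(1/M)).
\end{equation}
Call a bulk interval \emph{good} (for $\lambda$) if
$$\sum_{i:\,|\alpha_i-u_I|\le r}\tau_i^3\le K^4Nr\qquad\text{for all }r\ge L.$$
By Lemma \ref{apriori} and the Vitali covering lemma, the other bulk intervals have total length $\lesssim K^{-4}$. Hence
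\begin{equation}\label{few}
\#\{i:\ \alpha_i\text{ lies in no good interval}\}\lesssim NK^{-3}.
\end{equation}
For $\lambda=0$ all bulk intervals are good. Indeed, if $r\le K^{-2}/2$, then $\tau_i\lesssim K$ in the sum by Theorem \ref{known}(b), and for larger $r$ Lemma \ref{apriori} applies.

Above a good interval we can solve the loop equation for
$$\Phi(\zeta):=\sum_i\log\frac{\zeta-x_i}{\zeta-\alpha_i}=-\sum_i\int_{\alpha_i}^{x_i}\frac{dr}{\zeta-r},\qquad\Phi'=N(g-g_0).$$
The answer involves
$$b_\lambda(\theta):=\sum_{j\ge1}\frac{\sin2j\theta}{2j+\lambda}=\int_0^\infty\frac{e^{-\lambda s}\sin2\theta}{2(\cosh2s-\cos2\theta)}\,ds.$$
The integral shows that $|b_\lambda|\le\pi/2$, and that $b_\lambda'\preceq1$ if $2\cos\theta$ lies in a bulk interval.

\begin{lemma}\label{repr}
Let $I$ be good, $u\in\bar I$, and $\eta\in\{\eta_0,2\eta_0\}$. Write $\zeta=u+\ii\eta=2\cosh v$ as in \eqref{cheb}. For $s\ge0$ put $\zeta_s:=2\cosh(v+s)$ and $\eta_s:=\Im\zeta_s$. Then $v-\ii\theta_I\preceq L$ and $\eta_0+\sinh s\preceq\eta_s$. For $p\in\{1,2\}$ and $j\in\{1,2,3\}$,
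\begin{equation}\label{sums}
\sum_i\ \max_{r\text{ between }\alpha_i,x_i}\frac{|y_i|^p}{|\zeta_s-r|^j}\preceq\frac{M^{p/3}N^{1-p}}{\eta_s^{j-1}(1+\eta_s)}.
\end{equation}
Moreover,
\begin{equation}\label{solution}
\Im\Phi(\zeta)=-\int_0^\infty e^{-\lambda s}\,\Im\Xi(\zeta_s)\,ds+\frac{b_\lambda(\theta_I)}k+O_*(M^{-1/3}).
\end{equation}
\end{lemma}

\begin{proof}
Let $v=s_0+\ii\theta$, so that $u=2\cosh s_0\cos\theta$ and $\eta_s=2\sinh(s+s_0)\sin\theta$. Then $\sin\theta\ge1/(CK)$. The first two claims follow, and so does $|\zeta_s-u|\le CK\eta_s$. Thus
$$|\alpha_i-u|+\eta_s\le CK|\zeta_s-\alpha_i|.$$
For $r\ge\eta_0$ there are at most $CNr$ indices with $|\alpha_i-u|\le r$. As $I$ is good, the sum of $\tau_i^3$ over these indices is at most $3K^4MNr$, and so the sum of $\tau_i^p$ is $\preceq M^{p/3}Nr$. A dyadic decomposition and Borell's lemma now give \eqref{sums} with $\alpha_i$ in place of $r$.

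The bound for the cubes, used with the radius $|\alpha_i-u|+\eta_0$, also gives $\tau_i/N\preceq M^{-1/3}|\zeta_s-\alpha_i|$. By Borell's lemma, $|y_i|\le|\zeta_s-\alpha_i|/2$ for all $i$ outside an event of probability at most $CNe^{-(\ln N)^2/C}$. On that event we use $|\zeta_s-r|\ge\eta_s$. This proves \eqref{sums}.

Put $\mathcal E:=\Phi+\sum_iy_i/(\zeta-x_i)$. Subtracting the equation for $g_0$ in Lemma \ref{zeros} from the definition of $\Xi$, we get
\begin{align*}
(\zeta-2m)\Phi'-\lambda\Phi&=\Xi-m'/k+R,\\
R&:=(g+g_0-2m)\Phi'+\Phi''/N-(g'-m')/k-\lambda\mathcal E.
\end{align*}
At the point $\zeta_s$, the estimate \eqref{sums} gives
$$\Phi'\preceq\frac{M^{1/3}}{\eta_s},\qquad\Phi''\preceq\frac{M^{1/3}}{\eta_s^2},\qquad\mathcal E\preceq\frac{M^{2/3}}{N\eta_s(1+\eta_s)},$$
and Lemma \ref{zeros} gives $g_0-m\lesssim1/(N\eta_s)$ and $g_0'-m'\lesssim1/(N\eta_s^2)$. Therefore
$$\int_0^\infty e^{-\lambda s}R(\zeta_s)\,ds\preceq\frac{M^{2/3}}N\int_0^\infty e^s\Bigl(\frac1{\eta_s^2}+\frac{|\lambda|}{\eta_s(1+\eta_s)}\Bigr)ds\preceq M^{-1/3}.$$
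Now $\frac d{ds}\zeta_s=\zeta_s-2m(\zeta_s)$, and $e^{-\lambda s}\Phi(\zeta_s)\to0$ because $\lambda>-1$. Hence
$$\Phi(\zeta)=-\int_0^\infty e^{-\lambda s}(\Xi-m'/k+R)(\zeta_s)\,ds.$$
By \eqref{cheb}, replacing $v$ by $\ii\theta_I$ changes $m'(\zeta_s)$ by $O_*(Le^{-2s})$ and turns its imaginary part into $\sum_je^{-2js}\sin2j\theta_I$. This yields \eqref{solution}.
\end{proof}

\begin{proposition}\label{diff}
Uniformly in the range \eqref{range},
$$\E_\lambda D-\E_0D=\sum_{l\ge1}\Bigl(\frac1{l+\lambda}-\frac1l\Bigr)+\frac1k\sum_{j\ge1}\Bigl(\frac1{(2j+\lambda)^2}-\frac1{(2j)^2}\Bigr)+o(1).$$
\end{proposition}

\begin{proof}
Let $\bar y_I$ be the average of the $y_i$ over $B_I$, and define
$$D_1:=n\sum_{I\text{ bulk}}\sum_{i\in B_I}(y_i-\bar y_I)^2,\qquad D_2:=n\sum_{I\text{ bulk}}|B_I|\,\bar y_I^2.$$
By \eqref{sets}, $\E_\lambda D\lesssim1$ and $\E_\lambda(D-D_1-D_2)\lesssim1/K$.

\emph{Step 1: The tilt hardly changes the mean of $D_1$.} Let $d_I$ be the diameter of $\{x_i:i\in B_I\}$, and let $\Pi_I$ be the projection onto the vectors with support in $B_I$ and sum zero. By \eqref{hess},
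$$\mathcal H\ge(1+\lambda)\,\mathrm{Id}+\sum_{I\text{ bulk}}\frac{2|B_I|}{Nd_I^2}\,\Pi_I.$$
The Brascamp--Lieb inequality gives $\Var_\lambda D\lesssim1/(1+\lambda)$ and
$$\Var_\lambda D_1\le4\sum_{I\text{ bulk}}\E_\lambda\Bigl[\min\Bigl(\frac1{1+\lambda},\frac{Nd_I^2}{2|B_I|}\Bigr)\,n\sum_{i\in B_I}y_i^2\Bigr].$$
For good $I$ we have $d_I\preceq L$, since $d_I$ involves only the first and the last index of $B_I$. So the good intervals contribute $O_*(L)$, and $L\le4/(M(1+\lambda))$. The others contribute $\lesssim1/(K(1+\lambda))$ by \eqref{sets} and \eqref{few}. Thus
$$\Bigl|\frac d{d\lambda}\E_\lambda D_1\Bigr|=\frac12|\operatorname{Cov}_\lambda(D,D_1)|\lesssim\frac{K^{-1/2}}{1+\lambda}$$
throughout \eqref{range}, and $\E_\lambda D_1-\E_0D_1\lesssim K^{-1/2}$.

\emph{Step 2: One block average.} Let $I$ be good and $U_I:=\frac\pi L\sum_{i\in B_I}y_i$. Then $U_I\preceq1$. For $\zeta=u+\ii\eta_0$ with $u\in I$, \eqref{sums} gives $\Phi(\zeta)=-\sum_iy_i/(\zeta-\alpha_i)+O_*(M^{-1/3})$. Hence
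$$\frac1L\int_I\Im\Phi(u+\ii\eta_0)\,du=\frac\pi L\sum_iy_i\,(p_{\eta_0}*1_I)(\alpha_i)+O_*(M^{-1/3})=U_I+O_*(M^{-1/3}).$$
For the last equality we used $|(p_{\eta_0}*1_I-1_I)(r)|\le C\sum_{u\in\partial I}\eta_0/|u+\ii\eta_0-r|$ and \eqref{sums} with $p=j=1$.

Insert \eqref{solution} here. Since $\E_\lambda\Xi=0$, we get $\E_\lambda U_I=b_\lambda(\theta_I)/k+O_*(M^{-1/3})$. If we first multiply by $U_I$ and then apply \eqref{loop} with $f=U_I$, we get
\begin{equation}\label{second}
\E_\lambda U_I^2=\frac{b_\lambda(\theta_I)^2}{k^2}+T_I(\lambda)+O_*(M^{-1/3})
\end{equation}
with
$$T_I(\lambda):=\frac\pi{nL^2}\sum_{i\in B_I}\int_I\int_0^\infty e^{-\lambda s}\,\Im\frac1{\alpha_i-\zeta_s}\,ds\,du.$$
In $T_I$ we have replaced $x_i$ by $\alpha_i$. This changes each fraction by at most $|y_i|/\eta_s^2$, and the total by $O_*(1/M)$.

In $T_I(\lambda)-T_I(0)$ we next replace $(\alpha_i,\zeta_s)$ by $(u_I,2\cosh(s+\ii\theta_I))$. By \eqref{range}, the error is
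$$\preceq\int_0^\infty|e^{-\lambda s}-1|\,\frac{Le^s}{\eta_s\sinh s}\,ds\preceq(1+|\lambda|)L\preceq1/M.$$
By \eqref{cheb} and \eqref{size} we obtain
$$T_I(\lambda)-T_I(0)=\frac{w_\lambda(\theta_I)}k+O_*(1/M),\qquad w_\lambda(\theta):=\sum_{l\ge1}\Bigl(\frac1{l+\lambda}-\frac1l\Bigr)\sin^2l\theta.$$
Note that $w_\lambda\lesssim1$. Since $|\sin^2l\theta-\sin^2l\theta'|\le\min(1,l|\theta-\theta'|)$, the function $w_\lambda$ varies by $O_*(1/M)$ as $2\cos\theta$ runs through $I$.

\emph{Step 3: Summation.} We have $D_2=\sum_I\frac{nL^2}{\pi^2|B_I|}U_I^2$. By \eqref{size}, the weight of $U_I^2$ is $\frac{2k}\pi(1+O(1/M))$ times the length of $\{\theta\in[0,\pi]:2\cos\theta\in I\}$. The intervals which are not good for $\lambda$ contribute $\lesssim1/K$ to both $\E_\lambda D_2$ and $\E_0D_2$, by \eqref{sets} and \eqref{few}. Together with the non-bulk intervals they correspond to a set of angles of measure $\lesssim1/K$. On the remaining intervals, \eqref{second} holds for both $\lambda$ and $0$. Therefore
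$$\E_\lambda D_2-\E_0D_2=\frac2\pi\int_0^\pi\Bigl(w_\lambda+\frac{b_\lambda^2-b_0^2}k\Bigr)d\theta+o(1).$$
Termwise integration and Parseval's identity complete the proof.
\end{proof}

\section{The mean of the squared distance}

We keep the notation of Section 3 and now take $\lambda=0$.

\begin{proposition}\label{mean}
For fixed $k>0$ and $N\to\infty$,
$$\E D=\ln N+\gamma+\sigma_k+\frac{\pi^2}{24k}+o(1).$$
\end{proposition}

\begin{proof}
Put $h(u):=\#\{i:x_i\le u\}-\cN(u)$, and let $\hat h(u+\ii\eta):=(p_\eta*h)(u)$ be its harmonic extension. By Lemma \ref{zeros} and Theorem \ref{known}(b), $\sup|h|\lesssim1$. Choose a smooth $\chi$ with values in $[0,1]$ which is $1$ for $|u|\le2-3K^{-2}$ and $0$ for $|u|\ge2-2K^{-2}$, with $\chi',\chi''\preceq1$. Define
$$\omega:=\chi/\rho,\qquad J(\eta):=\E\int\omega(u)\,\hat h(u+\ii\eta)^2\,du,\qquad J(0):=\E\int\omega h^2.$$
Under $u=2\cos\theta$, the measure $du/\rho(u)$ becomes $2\pi\,d\theta$. In particular, $\int\omega=2\pi^2+O(1/K)$. We first express $\E D$ through $J(0)$, and then treat large, intermediate and microscopic heights separately.

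\emph{Step 1: Reduction to $J(0)$.} Let $h_i:=N-i+\frac12-\cN(x_i)$ be the midpoint of the jump of $h$ at $x_i$. For $x_i$ in the support of $\chi$, Lemma \ref{zeros} and Theorem \ref{known}(b) give $h_i=-N\rho(x_i)y_i+O_*(1/N)$. With $f:=\chi/\rho^2$ and \eqref{sets} we get $\E D=\frac kN\E\sum_if(x_i)h_i^2+o(1)$. On the other hand,
$$\sum_if(x_i)\Bigl(h_i^2+\frac1{12}\Bigr)-\int fh^2\cN'=\frac13\int f\,d(h^3)=-\frac13\int f'h^3\preceq1.$$
Here $\cN'=N\rho+O_*(1)$ and $\sum_if(x_i)=N\int\omega+O_*(1)$. Hence
\begin{equation}\label{s1}
\E D=kJ(0)-k\pi^2/6+o(1).
\end{equation}

\emph{Step 2: The heights $\eta\in\{\eta_0,2\eta_0\}$.} Let $\zeta=u+\ii\eta$, with $u=2\cos\theta$ in the support of $\chi$. By Lemma \ref{zeros}, the sawtooth function $r\mapsto\#\{i:\alpha_i\le r\}-\cN(r)$ is $\lesssim1$. In $|r|\le2-K^{-2}$, its integral between consecutive zeros is $O_*(N^{-2})$, and so its integral over any interval is $O_*(1/N)$. Thus its harmonic extension at $\zeta$ is $O_*(1/M)$, and
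$$\hat h(\zeta)=-\pi^{-1}\Im\Phi(\zeta)+O_*(1/M).$$
In particular, $\Im\Phi(\zeta)\lesssim1$. As in the proof of \eqref{second}, equations \eqref{solution} and \eqref{loop} give
$$\E(\Im\Phi(\zeta))^2=\frac{b_0(\theta)^2}{k^2}+\frac1n\int_0^\infty\E\sum_i\Im\frac1{\zeta_s-x_i}\,\Im\frac1{\zeta-x_i}\,ds+O_*(M^{-1/3}).$$
As a function of $x_i$, the summand has total variation $O(1/(\eta\eta_s))$. So we may replace the empirical measure by $\rho$ at the cost of $O_*(1/M)$. The functions $\sin l\theta/\sin\theta$ in \eqref{cheb} are orthonormal for $\rho$. With $m=m(\zeta)$, the middle term therefore becomes
$$\frac1k\sum_{l\ge1}\frac{(\Im m^l)^2}l=\frac1{2k}\ln\frac{|1-m^2|}{1-|m|^2}=\frac1{2k}\ln\frac{2\sin^2\theta}\eta+O_*(\eta).$$
We integrate in $\theta$, using $\frac2\pi\int_0^\pi b_0^2=\frac{\pi^2}{24}$ and $\int_0^\pi\ln\sin\theta\,d\theta=-\pi\ln2$. This gives $kJ(\eta)=\frac{\pi^2}{24k}-\ln(2\eta)+o(1)$. With
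$$Q(\eta):=J(0)-2J(\eta)+J(2\eta)$$
we conclude that
\begin{equation}\label{s2}
kJ(0)=kQ(\eta_0)-\ln\eta_0+\frac{\pi^2}{24k}+o(1).
\end{equation}

\emph{Step 3: The heights $1/N\le\eta\le2\eta_0$.} Let $\Delta:=(g-m)(\zeta)$ with $\zeta=u+\ii\eta$ and $u$ as before. By Theorem \ref{known}(a) and Cauchy's formula, $\Delta$ and $\eta\Delta'$ are $O(1/(N\eta))$ in every $L^q$. Equation \eqref{loop} with $f=\bar\Delta$ reads
$$\E\Bigl[\Bigl(N(\zeta-2m)\Delta-N\Delta^2+\bigl(\tfrac1k-1\bigr)g'\Bigr)\bar\Delta\Bigr]=-\frac1n\E\Bigl[\frac{\overline{g'}}{2\ii\eta}+\frac{\ii\Im g}{2\eta^2}\Bigr].$$
We have $m=e^{-\ii\theta}+O_*(\eta)$ and $m'\preceq1$. It follows that
$$N^2\E|\Delta|^2=\frac1{4k\eta^2}\Bigl(1+O\Bigl(\frac1{N\eta\rho(u)}\Bigr)+O_*(\eta)\Bigr).$$
The left side is also $O(\eta^{-2})$. So the first error may be replaced by $O((N\eta\rho(u))^{-1/2})$, which is integrable against $du/\rho(u)$.

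Put $h^0(r):=\#\{i:x_i\le r\}-NF(r)$. Its harmonic extension is
\begin{equation}\label{h0}
\hat h^0(\zeta)=-\frac1\pi\Im\Bigl(\sum_i\log(\zeta-x_i)-N\int\log(\zeta-r)\rho(r)\,dr\Bigr),
\end{equation}
so that $|\nabla\hat h^0|=N|\Delta|/\pi$. The difference $h-h^0$ is bounded, and its first two derivatives are $O_*(1)$ for $|r|\le2-K^{-2}$. Hence $|\nabla\hat h|=N|\Delta|/\pi+O_*(1)$. Since $\hat h$ is harmonic,
$$kJ''(\eta)=2k\,\E\int\omega|\nabla\hat h|^2-k\,\E\int\omega''\hat h^2=\frac1{\eta^2}\Bigl(1+O\bigl(K^{-1}+(N\eta)^{-1/2}\bigr)\Bigr).$$
Now $Q'(\eta)=2\int_\eta^{2\eta}J''$. For fixed $T\ge1$ we thus obtain
\begin{equation}\label{s3}
kQ(\eta_0)=kQ(T/N)+\ln(N\eta_0/T)+O(T^{-1/2})+o(1).
\end{equation}

\emph{Step 4: Microscopic heights.} We claim that for $u,u'\in[-2,2]$ with $|u-u'|\le\tilde\eta$,
\begin{equation}\label{incr}
\|h(u)-h(u')\|_{L^4}\le C\ln(2+N|u-u'|).
\end{equation}
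It suffices to treat $h^0$. The inequality $|\arctan\frac\eta r-\frac{\eta r}{r^2+\eta^2}|\le\frac{C\eta^2}{r^2+\eta^2}$ and \eqref{h0} give
$$|h^0(u)-\hat h^0(u+\ii/N)|\le C\bigl(1+|(g-m)(u+\ii/N)|\bigr),$$
which is bounded in $L^4$. Now integrate $\|\nabla\hat h^0\|_{L^4}\le C/\eta$ along the path that runs from $u+\ii/N$ up to the height $\max(1/N,|u-u'|)$, across, and down to $u'+\ii/N$. This proves \eqref{incr}.

Since $\|p_\eta*\omega-\omega\|_{L^1}\preceq\eta$ for $\eta=T/N$, we may replace $h^2$ by $p_\eta*(h^2)$ in $J(0)$. Thus, up to $o(1)$, the difference $J(0)-J(T/N)$ equals
$$\frac12\int\omega(u)\iint p_T(r)p_T(r')\,\E\Bigl(h\bigl(u+\tfrac rN\bigr)-h\bigl(u+\tfrac{r'}N\bigr)\Bigr)^2dr\,dr'\,du.$$
The region $\max(|r|,|r'|)>\sqrt N$ contributes $\lesssim TN^{-1/2}$. Elsewhere \eqref{incr} applies. Together with Theorem \ref{known}(c), it shows that the expectation tends to $\Sigma(\rho(u)(r-r'))$, and it allows dominated convergence. Therefore
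$$\lim_{N\to\infty}k\bigl(J(0)-J(T/N)\bigr)=2\pi k\int_0^\pi\Upsilon\Bigl(\frac{T\sin\theta}\pi\Bigr)d\theta=\ln(2T)+\kappa+\varepsilon_T,$$
where $\varepsilon_T\to0$ for $T\to\infty$ by Lemma \ref{sine}. Consequently $kQ(T/N)\to\ln T+\kappa+2\varepsilon_T-\varepsilon_{2T}$. We insert this into \eqref{s1}, \eqref{s2} and \eqref{s3}, and let first $N\to\infty$ and then $T\to\infty$. The claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Put $A_0:=3A_1A_2$. In the range \eqref{range}, the claim is the sum of Propositions \ref{diff} and \ref{mean}.

It remains to treat $-1<\lambda\le\lambda_0:=-1+(\ln N)^{-2}$. Recall that $\E_\lambda D=1/(1+\lambda)+\mu(\lambda)$ with $\mu(\lambda):=\E_\lambda W$. The hyperplane $(1,\ldots,1)^\perp$ is invariant under $\mathcal H$, and on it $\mathcal H\ge2n/(X_1-X_N)^2$. Moreover, $(X_1-X_N)^2\le32n+4W$. The Brascamp--Lieb inequality and Borell's lemma give
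$$0\le-2\mu'(\lambda)=\Var_\lambda W\le C\bigl(\mu(\lambda)+\mu(\lambda)^2/N\bigr).$$
We already know that $\mu(\lambda_0)=O(\ln N)$. Hence $\mu(\lambda)=\mu(\lambda_0)+O(1/\ln N)$ on $(-1,\lambda_0]$. Apart from the term $1/(1+\lambda)$, the right side of the claimed formula also varies by $o(1)$ on this interval. This completes the proof.
\end{proof}

\end{document}
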